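\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sub}{\mathcal{S}^{\mathrm{sub}}_{\ell,h}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\RR}{\operatorname{RR}}

\title{Privacy Amplification for Induced Subgraphs by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that sees only a few random induced subgraphs of its input is unlikely to see any particular edge. Fichtenberger, Gentle, Mukherjee and Sen turned this observation into an amplification theorem for edge differential privacy. Their proof combines advanced joint convexity of hockey-stick divergences with a three-branch coupling that is verified by counting. We give a short proof from the definition of privacy. It moves the sample to a random nearest sample that exposes the differing edge, notes that the result is uniform by symmetry, and ends with two inequalities. The resulting bound is stronger than the original: a geometric sum is replaced by its last term. For pure privacy and one sampled subgraph, it is asymptotically optimal. We also give short proofs of the companion theorems for random walks and $k$-disc sampling.
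\end{abstract}

\section{Introduction}

The edges of a large network often record sensitive facts, such as who has paid or contacted whom. Algorithms for such networks frequently read only a small random part of the input. Property testers for dense graphs are the standard example: they draw a few vertices and examine the subgraph that these induce~\cite{GGR98,GT03}. We study how much protection the sampling gives to a single edge, as measured by \emph{differential privacy} (DP).

\begin{definition}[Differential privacy~\cite{DMNS06}]\label{def:dp}
Fix a symmetric neighboring relation on inputs. A randomized algorithm $\cM$ is $(\eps,\delta)$-DP if
\[
\Pr[\cM(y)\in A]\le e^{\eps}\Pr[\cM(y')\in A]+\delta
\]
for all neighbors $y,y'$ and all events $A$. We write $\eps$-DP, or pure DP, for the case $\delta=0$. For graphs on $[n]=\{1,\dots,n\}$, \emph{edge-DP} takes as neighbors the graphs that differ in one edge, and \emph{node-DP} the graphs that differ only in edges at one vertex.
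\end{definition}

For databases, running a private algorithm on a random subset of the records improves its privacy. This is \emph{privacy amplification by subsampling}. Its proof uses the fact that a sampled record can be exchanged for an unsampled one without affecting the rest of the sample. Induced subgraphs lack this property, because an edge enters the sample only through its endpoints, and these bring other edges with them.

\paragraph{Prior Work.}
Fichtenberger, Gentle, Mukherjee and Sen~\cite{FGMS26} overcame this obstacle in their study of private graph property testing. The first of their main results, and the one with the longest proof, is an edge-DP amplification theorem for induced subgraph sampling \cite[Theorems 1.5 and 3.4, Appendix A]{FGMS26}. We know of no other proof of it. They also prove amplification theorems for two sampling schemes on bounded-degree graphs, and design private testers in both models.

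\subsection{Our Results}

\paragraph{The dense graph model.}
Suppose that an $(\eps,\delta)$-edge-DP algorithm $\cM$ receives the subgraphs induced by $\ell$ disjoint random blocks of $h\ge2$ vertices. A given pair of vertices lies in a common block with probability
\[
\eta=\frac{\ell h(h-1)}{n(n-1)}.
\]
Our main contribution is a simple proof of the following strengthening of the theorem of~\cite{FGMS26}.

\begin{theorem}[Edge-DP amplification, Informal version of Theorem~\ref{thm:main}]\label{thm:intro}
Sampling the blocks and then running $\cM$ is $(\eps',\delta')$-edge-DP, where
\[
\eps'=\log\bigl(1+\theta(e^{\eps}-1)\bigr),\qquad \delta'=\theta\delta,\qquad \theta=\eta\,e^{(2h-3)\eps}.
\]
\end{theorem}

The theorem of~\cite{FGMS26} is exactly this statement with $\theta$ replaced by the larger number
\begin{equation}\label{eq:old}
\theta_0=\eta\,\frac{e^{2(h-1)\eps}-1}{e^{\eps}-1}=\eta\bigl(1+e^{\eps}+\dots+e^{(2h-3)\eps}\bigr).
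\end{equation}
As $\eps\to0$, the improvement in both $\eps'$ and $\delta'$ tends to a factor of $2(h-1)$. The exponential dependence on $h$ is unavoidable: for fixed $\ell,h,\eps$ and $n\to\infty$, Theorem~\ref{thm:lower} shows that $\theta$ is optimal up to a factor $e^{\eps}+o(1)$.

\paragraph{The bounded-degree model.}
The other two main amplification theorems of~\cite{FGMS26} concern random walks and $k$-discs. We recover both, with the same parameters, in Theorems~\ref{thm:walk} and~\ref{thm:disc}.

\subsection{Technical Overview}

Let $G$ and $G'$ differ in the edge $\{x_1,x_2\}$. Call a choice of blocks \emph{exposed} if some block contains both $x_1$ and $x_2$.

\paragraph{The earlier proof.}
Following Balle, Barthe and Gaboardi~\cite{BBG20}, the proof in~\cite{FGMS26} uses advanced joint convexity to reduce the theorem to two divergence bounds, each obtained from a coupling and a group-privacy profile. The harder coupling turns a uniform exposed choice into a uniform non-exposed one. Non-exposed choices come in three types, according to how many endpoints are sampled. That proof computes the probability of each type, gives a random modification for each, and counts preimages three times to verify the marginal.

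\paragraph{Coupling towards the exposed choices.}
We start from the unconditioned choice of blocks and move it to a nearest exposed one, breaking ties uniformly. Up to symmetry there is only one exposed choice. The result is therefore uniform, and there are no weights to compute or preimages to count.

\paragraph{From the coupling to privacy.}
After $\delta/(e^\eps-1)$ is added to the probability of an output event, one edge can change it by a factor of at most $e^\eps$. The difference between the probabilities on $G$ and $G'$ comes from exposed choices only, so it is at most $\eta(1-e^{-\eps})$ times the shifted probability on $G$ given exposure. The coupling compares this last quantity directly with the shifted probability on $G'$, and that finishes the proof.

\subsection{Discussion}

\paragraph{Why the bound improves.}
On an exposed choice, the samples from $G$ and $G'$ differ in just one edge. The final bound of~\cite{FGMS26} charges this comparison at the same rate $e^{2(h-1)\eps}$ as the comparison between exposed and non-exposed choices. Our proof charges the two separately.

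\paragraph{The remaining gap.}
For $\ell=1$ the exponent $2h-3$ improves to $2h-4$ (Remark~\ref{rem:one}), which matches our lower bound. This improvement can fail for $\ell\ge2$ (Remark~\ref{rem:two}). We do not determine the optimal $\theta$ for every $n$, $\ell$ and $h$.

\subsection{Additional Related Works}

\paragraph{Elementary amplification proofs.}
For databases, proofs that fix an output event and condition on whether the differing record is sampled appear in Ullman's course notes~\cite{Ull17}, in Steinke's chapter~\cite[Section 6.1]{Ste22}, and in the survey of Huang and Canonne~\cite[Section 6]{HC22}. Our final calculation adapts this approach. The shift by $\delta/(e^\eps-1)$ is a way of writing the usual group-privacy recurrence. It appears explicitly in Gu et al.~\cite[Section 5.2]{GZG23}.

\paragraph{Couplings.}
Couplings that send each point to a nearest point of the target support are the distance-compatible couplings of~\cite{BBG20}, which Schuchardt et al.~\cite{SSKG24} extended to several distributions. The observation that relocating two endpoints changes at most $2(h-1)$ edges is from~\cite{FGMS26}, as are the two graph estimates in Section~\ref{sec:bounded}. It is a standard fact that a distribution invariant under a transitive group is uniform. Our contribution is to arrange the argument so that this fact replaces the counting, and to extract the sharper bound. No cited result is needed in the proofs below.

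\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} sets up notation and the shift. Section~\ref{sec:dense} proves the main theorem and then the lower bound. Section~\ref{sec:bounded} treats bounded-degree graphs and is not used in the main proof.

\section{Preliminaries}\label{sec:prelim}

Graphs are simple and undirected, logarithms are natural, $\eps>0$ and $\delta\in[0,1]$. For two tuples of the same length, $\dist$ is the \emph{Hamming distance}, the number of coordinates in which they differ. We put
\[
\rho=\frac{\delta}{e^\eps-1}.
\]

\begin{lemma}[Shifted probabilities]\label{lem:shift}
Let $\cY$ be a product of finitely many sets, and let $\cM$ be $(\eps,\delta)$-DP on $\cY$, where neighbors are tuples at distance $1$. Fix an event $A$ and let $f(y)=\Pr[\cM(y)\in A]+\rho\ge0$. Then
\[
f(y)\le e^{\eps\dist(y,y')}f(y')\qquad\text{for all }y,y'\in\cY.
\]
\end{lemma}

\begin{proof}
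For neighbors, add $\rho$ to both sides of the inequality in Definition~\ref{def:dp} and use $\delta+\rho=e^\eps\rho$. In general, change one coordinate at a time.
\end{proof}

\section{Privacy Amplification for Dense Graphs}\label{sec:dense}

We first describe the sampler and the neighboring relation on its outputs. Both are those of \cite[Definitions 3.1 and 3.2]{FGMS26}.

\begin{definition}[Induced subgraph sampling]
Let $n\ge\ell h$. A \emph{configuration} $B$ is a tuple of $\ell h$ distinct vertices of $[n]$, whose positions are divided into $\ell$ consecutive blocks of length $h$. For a graph $G$ on $[n]$, let $G[B]$ be the $\ell$-tuple of graphs on $[h]$ whose $i$th member contains $\{j,j'\}$ exactly when the $j$th and $j'$th entries of block $i$ are adjacent in $G$. The sampler $\sub$ returns $G[B]$ for a uniformly random configuration $B$.
\end{definition}

\begin{definition}[Edge-neighboring samples]
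Let $\cY_{\ell,h}$ be the set of all $\ell$-tuples of graphs on $[h]$, viewed as bit strings of length $\ell\binom h2$. Each of them is a possible sample from some graph. Two samples are \emph{edge-neighboring} if their Hamming distance is $1$.
\end{definition}

For $h=1$ the sample does not depend on $G$, so any algorithm run on it is $(0,0)$-DP. We assume $h\ge2$ for the rest of this section.

\begin{theorem}[Edge-privacy amplification]\label{thm:main}
Let $\cM$ be an algorithm on $\cY_{\ell,h}$, with any output space, that is $(\eps,\delta)$-DP for edge-neighboring samples. Let $\eta=\frac{\ell h(h-1)}{n(n-1)}$ and $\theta=\eta e^{(2h-3)\eps}$. Then $\cM\circ\sub$ is
\[
\bigl(\log(1+\theta(e^\eps-1)),\ \theta\delta\bigr)\text{-edge-DP}.
\]
In particular, it is $(\eps',\delta')$-edge-DP with the parameters of \cite[Theorem 3.4]{FGMS26},
\[
\eps'=\log\bigl(1+\eta(e^{2(h-1)\eps}-1)\bigr),\qquad
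\delta'=\eta\,\frac{e^{2(h-1)\eps}-1}{e^\eps-1}\,\delta.
\]
\end{theorem}

Fix graphs $G,G'$ that differ in the edge $\{x_1,x_2\}$, which may belong to either of them. A configuration is \emph{exposed} if one of its blocks contains both $x_1$ and $x_2$. If $B$ is not exposed, then $G[B]=G'[B]$. A uniform configuration is exposed with probability $\eta$: each of the $\ell h(h-1)$ ordered pairs of positions in a common block holds $(x_1,x_2)$ with probability $\frac1{n(n-1)}$, and these events are disjoint.

\begin{lemma}[Nearest exposed configuration]\label{lem:nearest}
Let $B$ be a uniform configuration. Given $B$, choose $B^*$ uniformly among the exposed configurations nearest to $B$ in Hamming distance. Then
\begin{itemize}
\item[(i)] $B^*$ is uniform on the exposed configurations, and
\item[(ii)] $\dist(G[B^*],G'[B])\le2(h-1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Consider permuting the blocks, permuting the positions within a block, and renaming vertices by a permutation of $[n]$ that fixes $x_1$ and $x_2$. These operations are bijections on configurations that preserve distance and exposure, so they preserve the distribution of $B^*$. They can turn any exposed configuration into any other: move $x_1,x_2$ to the required positions, then rename the remaining entries. Hence all exposed configurations are equally likely.

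(ii) If $B$ is exposed, then $B^*=B$ and the distance is $1$. Otherwise $G'[B]=G[B]$, and $B$ can be made exposed by changing at most two positions. Indeed, if both endpoints occur in $B$, one swap brings them into the same block, and if not, it suffices to write in the missing endpoints. So $B^*$ differs from $B$ in at most two positions, and each position affects $h-1$ bits of the sample.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an event $A$, and let $p$ and $p'$ be its probabilities under $\cM\circ\sub$ on $G$ and $G'$. With $f$ from Lemma~\ref{lem:shift}, we have $\E f(G[B])=p+\rho$ and $\E f(G'[B])=p'+\rho$. Only exposed configurations contribute to the difference, so Lemma~\ref{lem:nearest}(i) gives the first line of
\begin{equation}\label{eq:chain}
\begin{aligned}
p-p'&=\eta\,\E\bigl[f(G[B^*])-f(G'[B^*])\bigr]\\
&\le\eta\,(1-e^{-\eps})\,\E f(G[B^*])\\
&\le\eta\,(1-e^{-\eps})\,e^{2(h-1)\eps}\,\E f(G'[B])
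\;=\;\theta\,(e^\eps-1)(p'+\rho).
\end{aligned}
\end{equation}
Both inequalities are Lemma~\ref{lem:shift}. The first uses $\dist(G[B^*],G'[B^*])=1$, and the second uses Lemma~\ref{lem:nearest}(ii). Since $(e^\eps-1)\rho=\delta$, we conclude that
\[
p\le\bigl(1+\theta(e^\eps-1)\bigr)p'+\theta\delta.
\]
This is the first claim. The second follows by increasing $\theta$ to the number $\theta_0$ of~\eqref{eq:old}.
\end{proof}

\begin{remark}[A single subgraph]\label{rem:one}
When $\ell=1$, any two positions share a block, so together they affect only $2h-3$ bits, as noted in \cite[Appendix A]{FGMS26}. The same proof then gives $\theta=\eta e^{(2h-4)\eps}$.
\end{remark}

\subsection{A Lower Bound}

The next example shows that Remark~\ref{rem:one} is asymptotically optimal for pure DP, and that Theorem~\ref{thm:main} is nearly so.

\begin{theorem}[Limits of amplification]\label{thm:lower}
Fix $\ell\ge1$, $h\ge2$ and $\eps>0$. There is an $\eps$-DP algorithm $\cM$ on $\cY_{\ell,h}$ such that, if $\cM\circ\sub$ is $\eps'$-edge-DP on $n$-vertex graphs, then
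\[
e^{\eps'}-1\ge(1-o(1))\,\eta\,e^{(2h-4)\eps}(e^\eps-1)\qquad\text{as }n\to\infty.
\]
\end{theorem}

\begin{proof}
Let $c=\frac12e^{-\eps\ell\binom h2}$. On a sample with $m$ edges, $\cM$ accepts with probability $ce^{\eps m}$ and otherwise rejects. Two neighbors have acceptance probabilities of the form $a$ and $e^\eps a\le\frac12$. As $a\le1-e^\eps a$, we have
\[
1-a=(1-e^\eps a)+(e^\eps-1)a\le e^\eps(1-e^\eps a),
\]
so $\cM$ is $\eps$-DP.

Let $G'$ be the complete bipartite graph between $\{x_1,x_2\}$ and the other vertices, and obtain $G$ by adding the edge $\{x_1,x_2\}$. An exposed configuration yields $2h-4$ edges in $G'$ and $2h-3$ in $G$. The acceptance probabilities $p$ on $G$ and $p'$ on $G'$ therefore satisfy $p-p'=\eta ce^{(2h-4)\eps}(e^\eps-1)$. A sample from $G'$ has no edges unless $x_1$ or $x_2$ is drawn, so $p'\le c+2\ell h/n=(1+o(1))c$. The claim follows from $e^{\eps'}-1\ge(p-p')/p'$.
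\end{proof}

\begin{remark}[Several subgraphs]\label{rem:two}
Take the same $\cM$ with $n=4$ and $\ell=h=2$, so that $\eta=\frac13$. Let $G$ be a perfect matching and let $G'$ consist of one of its edges. Then $p=c(2+e^{2\eps})/3$ and $p'=c(2+e^\eps)/3$, so
\[
\frac p{p'}-1=\frac{e^\eps}{2+e^\eps}\,(e^\eps-1)>\eta\,(e^\eps-1).
\]
Thus $2h-3$ cannot be replaced by $2h-4$ throughout Theorem~\ref{thm:main}.
\end{remark}

\section{Privacy Amplification for Bounded-Degree Graphs}\label{sec:bounded}

We now reprove \cite[Theorems 4.3 and 4.9]{FGMS26}. As in that paper, all input graphs in this section have maximum degree at most $d$.

\subsection{Random walk sampling}

A \emph{regularized random walk} moves to each neighbor of its current vertex with probability $1/(2d)$, and otherwise stays where it is. The sampler runs a fixed number of such walks, of fixed length, from uniformly random starting vertices. Several walks may share a starting vertex. The \emph{transcript} lists the visited vertices in order, with repetitions. \emph{Randomized response} $\RR_\eps$ flips a bit with probability $1/(e^\eps+1)$.

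\begin{theorem}[Binary decisions on random walks~\cite{FGMS26}]\label{thm:walk}
Suppose that transcripts have at most $T$ entries. Applying $\RR_\eps$ to any Boolean function of the transcript is $\eps'$-edge-DP with $\eps'=\log\bigl(1+\frac{2T}n(e^\eps-1)\bigr)$.
\end{theorem}

\begin{proof}
Let $G,G'$ differ in the edge $\{x_1,x_2\}$. Run the sampler on both with the same starts and moves until $x_1$ or $x_2$ is visited. The transition matrix is symmetric, so every entry of the transcript on $G$ is uniform on $[n]$. The two transcripts therefore differ with probability at most $\tau=2T/n$.

Fix an output bit, and let $p,p'$ be its probabilities on $G,G'$. Given any transcript, its probability lies between $\frac1{e^\eps+1}$ and $\frac{e^\eps}{e^\eps+1}$. Hence
\[
p-p'\le\tau\,\frac{e^\eps-1}{e^\eps+1}\le\tau(e^\eps-1)\,p'.\qedhere
\]
\end{proof}

The last paragraph also applies to induced subgraph samples, with $\tau=\eta$. It gives the bound $\eps'=\log(1+\eta(e^\eps-1))$ of \cite[Theorem 3.5]{FGMS26} for randomized response applied to a dense-graph tester.

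\subsection{\texorpdfstring{$k$}{k}-disc sampling}

The \emph{$k$-disc} of a vertex $u$ is the subgraph induced by the vertices within distance $k$ of $u$, rooted at $u$. The sampler returns the $k$-discs of a uniform $\ell$-tuple $B$ of distinct vertices.

\begin{theorem}[Amplification for $k$-discs~\cite{FGMS26}]\label{thm:disc}
Let $\cM$ be $(\eps,\delta)$-DP on $\ell$-tuples of rooted graphs of radius at most $k$, where neighbors differ in one entry. Let $K=2d^k+1$ and $\lambda=1+\frac\ell n(e^\eps-1)$. Running $\cM$ on the sampled discs is $\bigl(K\log\lambda,\ K\frac\ell n\lambda^K\delta\bigr)$-node-DP, and hence edge-DP with the same parameters.
\end{theorem}

\begin{proof}
Fix an event and take $f$ from Lemma~\ref{lem:shift}. For a list $D$ of $n$ rooted graphs of radius at most $k$, let $D[B]$ be the tuple of entries indexed by $B$.

Suppose that $D$ and $D'$ differ only at index $x$. If $B$ contains $x$, let $B^*=B$. Otherwise obtain $B^*$ by writing $x$ into a uniformly random position of $B$. By symmetry under permuting the positions and renaming the other indices, $B^*$ is uniform on the tuples that contain $x$. Also $\dist(D[B^*],D'[B])\le1$. The calculation~\eqref{eq:chain}, with $\ell/n$ in place of $\eta$ and $1$ in place of $2(h-1)$, gives
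\begin{equation}\label{eq:step}
\E f(D[B])\le\lambda\,\E f(D'[B]).
\end{equation}

Now let $G,G'$ differ only in edges at $v$. The disc of $u$ can change only if $u$ is within distance $k$ of $v$ in one of the two graphs. Each graph has at most $d\sum_{0\le i<k}(d-1)^i\le d^k$ such vertices besides $v$, so the two lists of discs differ in at most $K$ entries. Let $p,p'$ be the probabilities of the event on $G,G'$. Applying~\eqref{eq:step} once for each differing entry yields $p+\rho\le\lambda^K(p'+\rho)$. Finally,
\[
(\lambda^K-1)\rho\le K\lambda^K(\lambda-1)\rho=K\tfrac\ell n\lambda^K\delta.\qedhere
\]
\end{proof}

\paragraph{AI Disclosure.}
The proofs and text of this paper were produced by Claude, an AI model.

\begin{thebibliography}{DMNS06}

\bibitem[BBG20]{BBG20}
Borja Balle, Gilles Barthe, and Marco Gaboardi.
Privacy profiles and amplification by subsampling.
\emph{Journal of Privacy and Confidentiality} 10(1), 2020. Conference version: arXiv:1807.01647.

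\bibitem[DMNS06]{DMNS06}
Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography}, LNCS 3876, pages 265--284, 2006.

\bibitem[FGMS26]{FGMS26}
Hendrik Fichtenberger, Abigail Gentle, Tamalika Mukherjee, and Sayantan Sen.
Private graph property testing.
arXiv:2609.14394, 2026.

\bibitem[GGR98]{GGR98}
Oded Goldreich, Shafi Goldwasser, and Dana Ron.
Property testing and its connection to learning and approximation.
\emph{Journal of the ACM} 45(4):653--750, 1998.

\bibitem[GT03]{GT03}
Oded Goldreich and Luca Trevisan.
Three theorems regarding testing graph properties.
\emph{Random Structures \& Algorithms} 23(1):23--57, 2003.

\bibitem[Gu+23]{GZG23}
Yuzhou Gu, Ziqi Zhou, Onur G\"unl\"u, Rafael G.~L. D'Oliveira, Parastoo Sadeghi, Muriel M\'edard, and Rafael F. Schaefer.
Generalized rainbow differential privacy.
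arXiv:2309.05871, 2023.

\bibitem[HC22]{HC22}
Yiyang Huang and Cl\'ement L. Canonne.
Lemmas of differential privacy.
arXiv:2211.11189, 2022.

\bibitem[SSKG24]{SSKG24}
Jan Schuchardt, Mihail Stoian, Arthur Kosmala, and Stephan G\"unnemann.
Unified mechanism-specific amplification by subsampling and group privacy amplification.
arXiv:2403.04867, 2024.

\bibitem[Ste22]{Ste22}
Thomas Steinke.
Composition of differential privacy \& privacy amplification by subsampling.
arXiv:2210.00597, 2022.

\bibitem[Ull17]{Ull17}
Jonathan Ullman.
CS7880: Rigorous approaches to data privacy, solutions to problem set 1.
Northeastern University, 2017.

\end{thebibliography}

\end{document}
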